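\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of Single-Call Acceleration\\
for Constrained Min-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{Accelerated Reflected Gradient (ARG)} method of Cai and
Zheng, which solves negatively comonotone inclusion problems at the optimal
$O(\frac1T)$ last-iterate rate with one operator call and one resolvent per
iteration. We give a short proof of their theorem. It applies one elementary
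summation identity twice, and it needs no potential function, computer-verified
identity, or induction on accumulated errors. The proof covers all step sizes of
the original theorem and gives more: the tangent residual after $T$ steps of size
$\eta$ is at most $\frac{2\norm{z_0-z^*}}{\eta T}$, and the admissible
comonotonicity parameter extends from $-\frac{1}{60L}$ to
$-\frac{1}{16\sqrt3L}$. The constant $2$ is the best possible for ARG.
\end{abstract}

\section{Introduction}

Adversarial training and robust learning lead to min-max problems that have
constraints and are not convex-concave. Such problems are intractable in general,
but \emph{negative comonotonicity} is enough structure for first-order methods to
converge as fast as in the convex-concave case
\citep{lee2021fast,cai2024accelerated}.

\citet{cai2023single} showed that a single operator call and a single resolvent
per iteration suffice for this. Their main result (Theorem~2 of their paper) is an
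$O(\frac1T)$ last-iterate rate for the \emph{Accelerated Reflected Gradient}
\eqref{eq:ARG} method, matching the lower bounds of
\citet{diakonikolas2020halpern} and \citet{yoon2021accelerated}. The algorithm
takes two lines to state, but its analysis takes several pages. A sum-of-squares
identity, verified in \textsc{Matlab}, and a series of further estimates show that
a potential function is approximately non-increasing. Two more lemmas bound the
potential at the first and last iterations, and an induction controls the
accumulated errors. This raises a question:
\begin{equation}
\text{\emph{Is there a short and direct proof of the accelerated rate of ARG?}}
\tag{$*$}
\end{equation}
We give such a proof. Table~\ref{tab:comparison} compares its guarantee with the
original one.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\hline
Analysis of ARG & Smallest $\rho$ & Largest $\eta$ at $\rho=0$
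 & Bound on $(\eta T\cdot r^{tan}_{F,A}(z_T))^2$\\ \hline
\citet{cai2023single} & $-\frac{1}{60L}$ & $\frac{1}{2\sqrt6L}$
 & $6\norm{z_0-z^*}^2+24\norm{z_1-z_0}^2$\\
\textbf{This paper} & $-\frac{1}{16\sqrt3L}$ & $\frac{1}{2\sqrt3L}$
 & $4\norm{z_0-z^*}^2$\\ \hline
\end{tabular}
\caption{Two analyses of the same algorithm, for $L$-Lipschitz $F$,
$\rho$-comonotone $F+A$, and step size $\eta$. Note that $16\sqrt3<28$.}
\label{tab:comparison}
\end{table}

\subsection{Our Contributions}

We leave the algorithm and its initialization unchanged, and we add no
assumption.

\medskip\noindent\hspace{.2in}\begin{minipage}{0.93\textwidth}
\textbf{Contribution 1:} We derive the rate of \ref{eq:ARG} from one identity
about arbitrary sequences (Lemma~\ref{lem:identity}), which is checked by
comparing coefficients. One application handles comonotonicity and a second
handles Lipschitzness. The theorem of Cai and Zheng follows in full
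(Corollary~\ref{cor:original}).
\end{minipage}

\medskip\noindent\hspace{.2in}\begin{minipage}{0.93\textwidth}
\textbf{Contribution 2:} The same proof allows larger step sizes and a wider class
of operators, and it removes $\norm{z_1-z_0}$ from the bound
(Theorem~\ref{thm:main}). The resulting constant is tight
(Appendix~\ref{app:tight}).
\end{minipage}

\subsection{Related Works}

\paragraph{Anchored Methods.}
Anchoring goes back to \citet{halpern1967fixed}. Adding monotonicity inequalities
between consecutive iterates with quadratically growing weights is the standard way
to analyze it
\citep{diakonikolas2020halpern,lieder2021convergence,kim2021accelerated,yoon2021accelerated},
and we do so too. Scaling the $t$-th residual by $t$, and the way our bound is
extracted in the last line of the proof, are familiar from the analysis of the
two-call Fast Extragradient method and its extensions
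\citep{lee2021fast,cai2024accelerated,jiang2026anchored}. From
\citet{cai2023single} we take the residual vector and the reformulation
\eqref{eq:relations} of the update, both of which we derive below.

\paragraph{Other Single-Call Methods.}
The later analyses that we know of concern other update rules, some of which allow
larger $\eta$ or $|\rho|$ than we obtain for \ref{eq:ARG}. See
\citet{trandinh2023extragradient} and \citet{trandinh2025accelerated} for the
comonotone setting, and \citet{bot2025fast} for the monotone setting. The closest
and simplest is that of \citet{li2026accelerated}. They change the extrapolation
step of \ref{eq:ARG}, and for monotone $F$ they prove the bound
$\frac{2\norm{z_0-z^*}}{\eta T}$ with a non-increasing potential. An expansion
equivalent to our \eqref{eq:polar} occurs in their proof. Their argument relies on
an exact relation that fails for \ref{eq:ARG} (Remark~\ref{rem:sharp}), and it
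does not treat $\rho<0$. Our new observation is that one identity disposes of both
difficulties once we sum over the iterations. The identity itself is classical: it
is the updating formula of \citet{welford1962note} for a sample covariance.

\section{Preliminaries}

\paragraph{Basic Notations.}
We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and
norm on $\R^n$. For a maximally monotone operator $A:\R^n\rightrightarrows\R^n$
and $\eta>0$, the resolvent $J_{\eta A}=(I+\eta A)^{-1}$ is single-valued,
non-expansive, and defined on all of $\R^n$ \citep{bauschke2011convex}. By
definition, $z=J_{\eta A}[w]$ means $w-z\in\eta A(z)$.

\subsection{Problem Formulation}

\paragraph{Inclusion Problem.}
For $F:\R^n\to\R^n$ and $A:\R^n\rightrightarrows\R^n$, the goal is to
\begin{equation}\label{eq:IP}\tag{IP}
\text{find } z^*\in\R^n \text{ with } 0\in E(z^*),\quad\text{where } E=F+A.
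\end{equation}
For example, the first-order conditions of
$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ over closed convex sets take
this form with $F=(\nabla_xf,-\nabla_yf)$ and $A$ the normal cone operator of
$\mathcal X\times\mathcal Y$.

\begin{assumption}\label{ass:basic}
$F$ is $L$-Lipschitz, $A$ is maximally monotone, and \eqref{eq:IP} has a solution
$z^*$.
\end{assumption}

\begin{assumption}[Comonotonicity]\label{ass:comonotone}
$E$ is $\rho$-comonotone: whenever $v\in E(z)$ and $v'\in E(z')$,
\[
\ip{v-v',z-z'}\ge\rho\norm{v-v'}^2.
\]
\end{assumption}

We take $\rho\le0$, since the condition for $\rho>0$ implies the one for $\rho=0$.

\subsection{Convergence Measure}

We measure progress by the \emph{tangent residual}
$r^{tan}_{F,A}(z)=\min_{c\in A(z)}\norm{F(z)+c}$, the distance from the origin to
$E(z)$. To bound it, we only need to exhibit one short vector in $E(z)$.

\section{Accelerated Reflected Gradient under Negative Comonotonicity}

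Fix $z_0=z_{\half}\in\R^n$ and $\eta>0$. The algorithm of \citet{cai2023single}
computes
\begin{equation}\label{eq:ARG}\tag{ARG}
\begin{aligned}
z_{t+\half}&=2z_t-z_{t-1}+\tfrac{1}{t+1}(z_0-z_t)-\tfrac1t(z_0-z_{t-1})
 &&(t\ge1),\\
z_{t+1}&=J_{\eta A}\big[z_t-\eta F(z_{t+\half})+\tfrac{1}{t+1}(z_0-z_t)\big]
 &&(t\ge0).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:comonotone} hold with $\rho\le0$, and
let $\eta>0$ satisfy
\begin{equation}\label{eq:step}
\sqrt3\,\eta L+\frac{|\rho|}{\eta}\le\frac12 .
\end{equation}
Then for every $T\ge1$, the iterates of \eqref{eq:ARG} satisfy
\[
r^{tan}_{F,A}(z_T)\le\frac{2\norm{z_0-z^*}}{\eta}\cdot\frac1T .
\]
\end{theorem}

\begin{remark}
The step size $\eta=\frac{1}{4\sqrt3L}$ is admissible for all
$\rho\in[-\frac{1}{16\sqrt3L},0]$, since each term on the left of \eqref{eq:step}
is then at most $\frac14$.
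\end{remark}

\paragraph{Proof Sketch.}
Let $g_t\in\eta E(z_t)$ be the residual vector. We split each increment of $tg_t$
into an error $e_t$, caused by evaluating $F$ at $z_{t-\half}$ instead of $z_t$,
and a remainder $p_t$. Comonotonicity bounds $\norm{Tg_T}$ provided that the
errors are small relative to the remainders in total. Lipschitzness shows that they
are.

\subsection{A Summation Identity}

For a sequence $(a_t)_{t\ge0}$ in $\R^n$, write
\[
\hat a_t:=ta_t-(t-1)a_{t-1}\qquad(t\ge1).
\]
Thus $\sum_{t=1}^T\hat a_t=Ta_T$, that is, $a$ is the running average of $\hat a$.

\begin{lemma}\label{lem:identity}
For any two sequences $(a_t)$, $(b_t)$ and any $T\ge1$,
\[
\sum_{t=1}^T\ip{\hat a_t,\hat b_t}
=T\ip{a_T,b_T}+\sum_{t=2}^Tt(t-1)\ip{a_t-a_{t-1},b_t-b_{t-1}}.
\]
\end{lemma}

\begin{proof}
In $\ip{\hat a_t,\hat b_t}-t(t-1)\ip{a_t-a_{t-1},b_t-b_{t-1}}$ the cross terms
cancel, leaving $t\ip{a_t,b_t}-(t-1)\ip{a_{t-1},b_{t-1}}$. Sum over
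$t=1,\dots,T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\sigma=|\rho|/\eta$ and $x_t=z_t-z^*$. Set $u_0=g_0=0$, and for $t\ge1$ set
\[
u_t:=z_{t-1}+\tfrac1t(z_0-z_{t-1})-z_t,\qquad
g_t:=u_t+\eta F(z_t)-\eta F(z_{t-\half}).
\]
For all $t\ge1$ we have
\begin{equation}\label{eq:relations}
g_t\in\eta E(z_t),\qquad
z_{t-\half}-z_t=u_t-u_{t-1},\qquad
\hat x_t=x_0-tu_t .
\end{equation}
These restate, in order, the second line of \eqref{eq:ARG}, its first line (or
$z_\half=z_0$ when $t=1$), and the definition of $u_t$. Define
\[
p_t:=tu_t-(t-1)g_{t-1},\qquad e_t:=t(g_t-u_t),
\]
and let $P=(\sum_{t=1}^T\norm{p_t}^2)^{1/2}$ and
$Q=(\sum_{t=1}^T\norm{e_t}^2)^{1/2}$. Since $\hat g_t=p_t+e_t$,
$\hat u_t=p_t+e_{t-1}$, and $e_0=0$, the triangle inequality in $(\R^n)^T$ gives
\begin{equation}\label{eq:triangle}
\sum_{t=1}^T\norm{\hat g_t}^2\le(P+Q)^2,\qquad
\sum_{t=1}^T\norm{\hat u_t}^2\le(P+Q)^2 .
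\end{equation}

\paragraph{Comonotonicity.}
Apply Lemma~\ref{lem:identity} with $a=g$ and $b=x+\sigma g$. Every term on its
right-hand side is non-negative by Assumption~\ref{ass:comonotone}, used at the
pair $z_T,z^*$ and at the pairs $z_t,z_{t-1}$ for $t\ge2$. Hence
\begin{equation}\label{eq:comonotone}
0\le\sum_{t=1}^T\ip{\hat g_t,\,x_0-tu_t+\sigma\hat g_t}
\le\ip{Tg_T,x_0}-\sum_{t=1}^T\ip{\hat g_t,tu_t}+\sigma(P+Q)^2 .
\end{equation}
Expanding $\norm{p_t}^2$ and $\norm{e_t}^2$ shows that
\begin{equation}\label{eq:polar}
2\ip{\hat g_t,tu_t}
=\norm{tg_t}^2-\norm{(t-1)g_{t-1}}^2+\norm{p_t}^2-\norm{e_t}^2 .
\end{equation}
Substituting this into \eqref{eq:comonotone} and telescoping, we get
\begin{equation}\label{eq:main}
\norm{Tg_T}^2+P^2-Q^2\le2\ip{Tg_T,x_0}+2\sigma(P+Q)^2 .
\end{equation}

\paragraph{Lipschitzness.}
By the definition of $g_t$ and \eqref{eq:relations},
$\norm{e_t}\le\eta L\,t\norm{u_t-u_{t-1}}$. Note that $u_1-u_0=\hat u_1$ and that
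$t^2\le2t(t-1)$ for $t\ge2$. Lemma~\ref{lem:identity} with $a=b=u$ therefore gives
\begin{equation}\label{eq:lipschitz}
Q^2\le\eta^2L^2\Big(\norm{\hat u_1}^2+2\sum_{t=2}^Tt(t-1)\norm{u_t-u_{t-1}}^2\Big)
\le3\eta^2L^2\sum_{t=1}^T\norm{\hat u_t}^2 .
\end{equation}

\paragraph{Combining the Bounds.}
By \eqref{eq:lipschitz} and \eqref{eq:triangle}, $Q\le\sqrt3\,\eta L(P+Q)$. With
\eqref{eq:step}, this yields
\[
P^2-Q^2=(P+Q)^2-2Q(P+Q)\ge(1-2\sqrt3\,\eta L)(P+Q)^2\ge2\sigma(P+Q)^2 .
\]
So \eqref{eq:main} implies $\norm{Tg_T}^2\le2\ip{Tg_T,x_0}$, and
$T\norm{g_T}\le2\norm{x_0}$ by the Cauchy--Schwarz inequality. Since
$g_T/\eta\in E(z_T)$, the theorem follows. \qed

\subsection{Recovering the Original Guarantee}

\begin{corollary}[Theorem~2 of \citealp{cai2023single}]\label{cor:original}
Let Assumptions~\ref{ass:basic} and~\ref{ass:comonotone} hold with
$\rho\in[-\frac{1}{60L},0]$, and let $\eta>0$ satisfy
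\begin{equation}\label{eq:oldstep}
\frac12-\Big(12-\frac{4\rho}{\eta}\Big)\eta^2L^2+\frac{2\rho}{\eta}\ge0 .
\end{equation}
Then \eqref{eq:ARG} satisfies $r^{tan}_{F,A}(z_T)\le\frac{\sqrt6H}{\eta T}$ for
every $T\ge1$, where $H^2=\norm{z_0-z^*}^2+4\norm{z_1-z_0}^2$.
\end{corollary}

\begin{proof}
Since $\rho\le0$, \eqref{eq:oldstep} gives $|\rho|/\eta\le\frac14-6\eta^2L^2$.
Adding the AM--GM inequality $\sqrt3\,\eta L\le\frac14+3\eta^2L^2$ gives
\eqref{eq:step}. So Theorem~\ref{thm:main} applies, and
$2\norm{z_0-z^*}\le\sqrt6H$.\footnote{The original statement also estimates $H$
through the initial residual. For $c\in A(z_0)$ we have
$z_0=J_{\eta A}[z_0+\eta c]$, so non-expansiveness gives
$\norm{z_1-z_0}\le\eta\norm{F(z_0)+c}$. Hence
$H^2\le\norm{z_0-z^*}^2+4\eta^2r^{tan}_{F,A}(z_0)^2$. This is what the original
proof shows, although the factor $\eta^2$ is missing from the printed statement.
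Theorem~\ref{thm:main} implies the rate with either expression in place of $H^2$.}
\end{proof}

\begin{remark}\label{rem:sharp}
For \ref{eq:ARG} we have $t(z_{t-\half}-z_t)=\hat u_t-u_{t-1}$. Because of the
term $u_{t-1}$, Lipschitzness does not bound $e_t$ by $\hat u_t$ at a single
iteration. Inequality~\eqref{eq:lipschitz} shows that it does so in total, at the
price of a factor $\sqrt3$. \citet{li2026accelerated} instead extrapolate by
$z_{t+\half}=z_t+\frac{t-1}{t+1}(z_t-z_{t-1})$, for which
$t(z_{t-\half}-z_t)=\hat u_t$ exactly. For their method, \eqref{eq:lipschitz} is
replaced by $Q^2\le\eta^2L^2\sum_t\norm{\hat u_t}^2$, so our proof gives the same
rate whenever $\eta L+|\rho|/\eta\le\frac12$. This recovers their bound at $\rho=0$
and extends it to $\rho\ge-\frac{1}{16L}$.
\end{remark}

\section{Conclusion}

The optimal rate of \ref{eq:ARG} under negative comonotonicity follows from two
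applications of an identity for running averages. Estimating the whole trajectory
at once avoids the error terms of the original step-by-step analysis, and this is
also why the constant becomes tight. We have not determined the largest ranges of
$\eta$ and $\rho$ for which the rate holds.

\appendix
\section{Tightness of the Constant in Theorem~\ref{thm:main}}\label{app:tight}

Fix $\eta>0$ and identify $\R^2$ with $\mathbb C$. For $\omega>0$, let $F=0$ and
$A(z)=i\omega z/\eta$, and take $z_0\ne0$. The operator $A$ is linear and
skew-symmetric, so Assumptions~\ref{ass:basic} and~\ref{ass:comonotone} hold with
$z^*=0$ for every $L>0$ and every $\rho\le0$.

Here $g_t=u_t=i\omega z_t$ for $t\ge1$. Multiplying the last relation in
\eqref{eq:relations} by $i\omega$ gives $\hat g_t=i\omega(z_0-tg_t)$, which
rearranges to $(1+i\omega)(z_0-tg_t)=z_0-(t-1)g_{t-1}$. Hence
$z_0-Tg_T=(1+i\omega)^{-T}z_0$. Choosing $\omega=\pi/T$, we obtain
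\[
\frac{\eta T\cdot r^{tan}_{F,A}(z_T)}{\norm{z_0-z^*}}
=\Big|1-\Big(1+\frac{i\pi}{T}\Big)^{-T}\Big|
\longrightarrow|1-e^{-i\pi}|=2\qquad\text{as }T\to\infty .
\]
So for no admissible $\eta$ can the constant $2$ in Theorem~\ref{thm:main} be
replaced by a smaller one.

\end{document}
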